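# The Resilience Limit of Weighted ℓ₁ Observers with Prior Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Anubi proposed to withstand false data injection on more than half of a system's measurements by pruning an uncertain support prior and using it to weight an ℓ₁ observer. We determine how far this design can go. Measurements outside the attack are noiseless, and the prior labels measurement $i$ correctly with known probability $p_i>1/2$, independently, after the attack support is chosen. Let $n$ be the state dimension, and let $D$ be the least value of $\sum p_i$ over the support of a nonzero output of the system. At any fixed reliability level in $[3/4,1)$, no rule that computes nonnegative weights from the prior tolerates $D+\sqrt D$ attacks. Conversely, for every system observable over the estimation window, a randomized pruning rule tolerates $D-O(\sqrt{nD\log^3D})$ attacks when the $p_i$ are bounded away from $1/2$. No restricted isometry or conditioning assumption is needed. For a generic system with $N$ measurements, large $n$ and a common accuracy $p<1$, the optimum falls short of $pN$ by $\sqrt{nN}$, up to constant and logarithmic factors. Rules that weight each measurement by its own label can be worse by a factor of order $n$. The new rule is explicit, but no efficient implementation is claimed.

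## NOTATION

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\mathrm{Id}$ for the identity matrix, and $\circ$ for the entrywise product. The rows of $H\in\mathbb R^{N\times n}$ are $h_i^\top$. A *basis* is a set of $n$ indices whose rows are linearly independent. For $R\subseteq[N]$, put $p(R)=\sum_{i\in R}p_i$. Relative entropy is denoted by $\mathrm{KL}$.

## I. INTRODUCTION

An attacker who controls some sensors of a cyber-physical system can bias its state estimate while evading residual tests [2]. Without side information, exact recovery requires that fewer than half of the sensors be attacked [3]. The ℓ₁ decoder succeeds under a restricted isometry property (RIP) [4], but it generally stops well short of one half. For tall Gaussian matrices, its threshold against worst-case supports is about $0.239$ [5], [6].

Prior information about the support can be incorporated through weights. Sufficient RIP conditions for weighted ℓ₁ minimization appear in [7], null space conditions in [8], and an extension to many weight levels in [9]. Building on [10], Zheng and Anubi [1] prune the output of an attack localization algorithm to a set that is entirely safe with a prescribed probability. They favor this set in the observer and prove an error bound under RIP. Zheng, Anubi and Dixon [11] later related the estimation error to the precision of the prior. These works analyze particular families of weights. They do not identify the best possible use of the prior for a given system.

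Weights can also compensate for a poorly conditioned observation matrix [12]. The closest result in this direction is due to Diakonikolas, Park and Tzamos [13]. They combine ℓ₁ regression with Forster's rescaling [14] and obtain exact recovery from $\tilde O(n^3)$ independent rows under a weak nondegeneracy assumption. In their model, the corruptible rows are selected at random, at a rate below one half.

This paper considers worst-case supports and optimizes over all rules that turn the prior into nonnegative weights. Let $k^\star$ be the largest number of attacks tolerated at reliability $\eta\in[3/4,1)$. For any observation matrix $H$ of full column rank and independent labels of known accuracies $p_i>1/2$, define

$$
D=\min_{x\ne0}p(\operatorname{supp}Hx),\qquad \gamma=\min_i(2p_i-1).
$$

Theorems II.2 and III.3 give

$$
D-\frac{53}{\gamma}\sqrt{nD\ln^3\frac{32D}{1-\eta}}-1\;<\;k^\star\;<\;D+\sqrt D. \tag{1}
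$$

For example, a prior that is 60% accurate lets a weighted ℓ₁ observer tolerate asymptotically 60% attacked measurements on a generic system, and no more. This holds once $n\ln^3N=o(N)$, however ill-conditioned the system is. Theorem II.4 shows that a loss of order $\sqrt{nD}$ cannot be avoided in general. For comparison, if the $p_i$ are bounded away from one, the rule of [1] adds only a constant to the worst-case resilience of the unweighted observer.

The main difficulty is that pruning changes the appropriate scaling of the remaining rows, which may expose new weaknesses and require more pruning. All these decisions must reuse one set of noisy labels. We address this by sampling an entire pruning history at once.

Several ingredients are borrowed. Repeated removal of suspicious data comes from robust filtering [15]. The sampling step is the exponential mechanism [16], whose stability permits data reuse as in [17]. Charging each datum only when it is removed is inspired by private set cover [18]. We also use Maurey's empirical method [19] and the unbiased correction of noisy labels [20].

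Section II gives the models and the attacks that defeat every weighting rule. Section III constructs the observer. Section IV treats generic systems and compares the new rule with simpler ones. Section V concludes.

## II. MODEL DEVELOPMENT

### A. Dynamical Model

Consider $x_{t+1}=Ax_t$ and $y_t=Cx_t+e_t$, with $n$ states and $m$ sensors. Stacking $T$ consecutive outputs gives

$$
y=Hx^\star+e,\qquad H=\begin{bmatrix}CA^{T-1}\\ \vdots\\ C\end{bmatrix}\in\mathbb R^{N\times n},\qquad N=Tm.
$$

**Assumption 1.** The matrix $H$ has rank $n$.

For $w\in[0,\infty)^N$, the weighted ℓ₁ observer solves

$$
\operatorname*{Minimize}_{z\in\mathbb R^n}\ \sum_{i=1}^Nw_i|y_i-h_i^\top z|. \tag{2}
$$

### B. Prior Model

Let $S\subseteq[N]$ be the set of attacked measurements. Put $q_i=0$ on $S$ and $q_i=1$ elsewhere, and let $\sigma_i=2q_i-1$. The localization algorithm returns labels $\hat q\in\{0,1\}^N$. We use the Bernoulli model of [1] in the following form.

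**Assumption 2.** Given $S$, the labels are independent, and $\Pr\{\hat q_i=q_i\}=p_i$ for known numbers $p_i\in(1/2,1]$.

**Definition 1 (Weighting rule).** A weighting rule is a possibly randomized map $\hat q\mapsto w\in[0,\infty)^N$. It may depend on $H$, the $p_i$ and the reliability level, but has no further access to $y$.

The observer of [1] is of this type. So is any variant with another way of pruning the prior or with more weight levels.

### C. Threat Model

Attacks are counted over the whole window, and their values are unrestricted.

**Definition 2 (Resilience).** The vector $w$ *defends* $S$ if $x^\star$ is the unique solution of (2) for every $x^\star$ and every $e$ supported in $S$. The *resilience* of a rule at level $\eta\in(0,1)$ is the largest integer $k\ge-1$ such that

$$
\Pr\{w\text{ defends }S\}\ge\eta\quad\text{for every }S\text{ with }|S|\le k.
$$

The maximum resilience over all rules is $k^\star$.

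The following null space criterion is standard (compare [3], [8]).

**Lemma II.1.** *The vector $w$ defends $S$ if and only if*

$$
\sum_i\sigma_iw_i|h_i^\top x|>0\quad\text{for all }x\ne0. \tag{3}
$$

*Proof.* By the triangle inequality, moving from $x^\star$ to $x^\star+x$ increases the objective by at least the sum in (3). Equality holds when $e$ agrees with $Hx$ on $S$. ∎

The first attack makes a "safe" label no more informative than a fair coin.

**Theorem II.2.** *Under Assumptions 1 and 2, if $\eta\ge3/4$, then $k^\star<D+\sqrt D$.*

*Proof.* Let $x_0$ attain the minimum defining $D$. Put each $i\in\operatorname{supp}Hx_0$ in $S$ independently with probability $p_i$. For these indices,

$$
\Pr\{\sigma_i=1,\hat q_i=1\}=p_i(1-p_i)=\Pr\{\sigma_i=-1,\hat q_i=1\},
$$

$$
\Pr\{\sigma_i=1,\hat q_i=0\}=(1-p_i)^2\le p_i^2=\Pr\{\sigma_i=-1,\hat q_i=0\}.
$$

Given $(\hat q,w)$, these signs are therefore independent, and each is positive with probability at most $1/2$. The sum in (3) at $x_0$ is stochastically dominated by a symmetric random variable. Hence any rule defends $S$ with probability at most $1/2$.

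The size $|S|$ has mean $D$ and variance less than $D/2$. Cantelli's inequality gives $\Pr\{|S|<D+\sqrt D\}>2/3$. A rule with resilience at least $D+\sqrt D$ would thus succeed with probability greater than $\frac34\cdot\frac23=\frac12$, a contradiction. ∎

This attack uses one state direction. The next lemma measures what the attacker gains from having $n$ of them.

**Lemma II.3.** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension $n$, and let*

$$
E=\Big\{\sigma\in\{-1,1\}^N:\ \sum_i\sigma_i|v_i|>0\text{ for all }v\in V\setminus\{0\}\Big\}.
$$

*For uniform $\sigma$, we have $\Pr(E)\le e^{-n/18000}$.*

*Proof.* Assume that $E$ is nonempty, and define

$$
f(\sigma)=\max_{v\in V,\ \|v\|\le1}\Big(-\sum_i\sigma_i|v_i|\Big).
$$

This function is nonnegative, convex and 1-Lipschitz on $\mathbb R^N$, and it vanishes on $E$. Thus $f(\sigma)\le\operatorname{dist}(\sigma,\operatorname{conv}E)$. Talagrand's convex distance inequality [21, Theorem 4.1.1], specialized to the cube, gives

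$$
\mathbb E\exp\big(\operatorname{dist}(\sigma,\operatorname{conv}E)^2/16\big)\le1/\Pr(E).
$$

By Jensen's inequality, it suffices to prove $\mathbb Ef^2\ge n/1100$.

Let $P$ be the orthogonal projector onto $V$, and let $g$ be a standard Gaussian vector independent of $\sigma$. Let $s\in\{-1,1\}^N$ be the sign vector of $Pg$, and set

$$
v=Pg-\tfrac1{16}P(s\circ\sigma).
$$

Then $\mathbb E\|v\|^2=257n/256$. Also $|v_i|=|U_i-\sigma_iP_{ii}/16|$, where

$$
U_i=|(Pg)_i|-\tfrac1{16}\sum_{j\ne i}P_{ij}s_is_j\sigma_j
$$

is independent of $\sigma_i$. Averaging $-\sigma_i|v_i|$ over $\sigma_i$ gives $U_i$ clipped to the interval $[-P_{ii}/16,P_{ii}/16]$.

Suppose $P_{ii}>0$. The event $|(Pg)_i|<\sqrt{P_{ii}}/4$ has probability at most $1/5$. Given $g$, the sum in $U_i$ is symmetric with variance at most $P_{ii}$, so it exceeds $3\sqrt{P_{ii}}$ with probability at most $1/18$. Consequently, $U_i\ge\sqrt{P_{ii}}/16\ge P_{ii}/16$ with probability at least $67/90$. It follows that

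$$
\mathbb E[-\sigma_i|v_i|]\ge\frac{44}{90}\cdot\frac{P_{ii}}{16}\ge\frac{P_{ii}}{33},
$$

which also holds when $P_{ii}=0$. Summing over $i$ gives $\mathbb E[f(\sigma)\|v\|]\ge n/33$. The Cauchy–Schwarz inequality now yields $\mathbb Ef^2\ge n/1100$. ∎

**Theorem II.4.** *Under Assumptions 1 and 2, let $p_i=p<1$ for all $i$, and let $\eta\ge3/4$. There is $n_0(p)$ such that, for every $H$ with $n\ge n_0(p)$,*

$$
k^\star<pN-\frac{1-p}{400}\sqrt{nN}.
$$

*Proof.* Put $a=\sqrt{n/N}/200$ and $\Delta=(1-p)a$. Attack each measurement independently with probability $\rho=p-\Delta$. Given $(\hat q,w)$, the signs are independent. Moreover,

$$
\mathbb E[\sigma_i\mid\hat q_i=0]\le\mathbb E[\sigma_i\mid\hat q_i=1]
=\frac{p-\rho}{p(1-\rho)+(1-p)\rho}\le a.
$$

The set of sign vectors satisfying (3) is increasing, so we may bound its probability by taking every mean equal to $a$. This set is empty if $\operatorname{diag}(w)H$ has rank less than $n$. Otherwise, Lemma II.3 applies to the range of that matrix.

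Relative to the uniform law, the biased law has density $\prod_i(1+a\sigma_i)$, whose second moment is $(1+a^2)^N$. By Cauchy–Schwarz,

$$
\Pr\{w\text{ defends }S\}\le e^{Na^2/2-n/36000}\le e^{-n/70000}.
$$

Hoeffding's inequality gives

$$
\Pr\{|S|\ge pN-\Delta N/2\}\le e^{-(1-p)^2n/80000}.
$$

For $n\ge n_0(p)$, both bounds are below $1/4$. Resilience at least $pN-\Delta N/2$ would make the first probability at least $9/16$, which is impossible. ∎

## III. RESILIENT OBSERVER DESIGN

We first construct a test that detects every violation of (3) on a suitably rescaled set of rows. We then use it to define the pruning rule and analyze the resulting observer.

### A. Prior Pruning

The next lemma is an approximate form of Forster's theorem [14]. A proof is included for completeness.

**Lemma III.1.** *Let $\mathcal J$ be a disjoint union of $\lambda\ge1$ bases. There are numbers $u_i>0$ and an invertible matrix $B$ such that the vectors $v_i=u_iBh_i$, $i\in\mathcal J$, have unit length and*

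$$
G:=\frac1\lambda\sum_{i\in\mathcal J}v_iv_i^\top\succeq\tfrac12\mathrm{Id}.
$$

*Proof.* On matrices of determinant one, $\Phi(B)=\sum_{i\in\mathcal J}\ln\|Bh_i\|^2$ is bounded below, by Hadamard's inequality applied to each basis. Choose $B$ within $\lambda/10$ of the infimum, and put $u_i=1/\|Bh_i\|$. Then $G$ is positive definite with trace $n$.

The matrix $B'=(\det G)^{1/(2n)}G^{-1/2}B$ has determinant one. Since $\ln t\le t-1$ and $\sum_i v_i^\top G^{-1}v_i=\lambda n$,

$$
-\frac\lambda{10}\le\Phi(B')-\Phi(B)
=\lambda\ln\det G+\sum_i\ln(v_i^\top G^{-1}v_i)\le\lambda\ln\det G.
$$

The eigenvalues $g_j$ of $G$ therefore satisfy $\sum_j(g_j-1-\ln g_j)\le1/10$. Every term is nonnegative, and a term with $g_j\le1/2$ would exceed $1/10$. ∎

For $x=B^\top z$, write $r_i=u_i|h_i^\top x|=|v_i^\top z|$. The definition of $G$ gives

$$
z=\frac1\lambda\sum_{i\in\mathcal J}(v_i^\top z)G^{-1}v_i,
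\qquad\text{and hence}\qquad
\max_ir_i\le\|z\|\le\frac2\lambda\sum_ir_i. \tag{4}
$$

The following lemma replaces the infinitely many inequalities in (3) by a single exponential moment.

**Lemma III.2.** *In the setting of Lemma III.1, let $M=\lambda n$, $K\ge1$, and*

$$
L\ge81\ln^2(16M)+16\ln K.
$$

*There is a probability measure $\mu$ on subsets of $\mathcal J$, depending only on the $v_i$, with the following property. If $c\in[-1,1]^{\mathcal J}$ and $\sum_ic_iu_i|h_i^\top x|\le0$ for some $x\ne0$, then*

$$
\sum_{F\subseteq\mathcal J}\mu(F)\exp\Big(\sum_{i\in F}\big(L/\lambda-c_i\big)\Big)\ge K. \tag{5}
$$

*Proof.* Put $\tau=\sqrt{8\ln(4M)}$, and form the list of $2M+1$ vectors consisting of $0$ and all $\pm G^{-1}v_i$. Each has norm at most 2. Draw $j\ge1$ with probability $2^{-j}$, draw $a_1,\dots,a_j$ independently and uniformly from the list, and set

$$
X=\tau(a_1+\dots+a_j)+g,\qquad g\sim\mathcal N(0,\mathrm{Id}),
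$$

with $g$ independent of the other draws. Let $Q$ be the law of $X$, and let $\mu$ be the law of

$$
F(X)=\{i\in\mathcal J:|v_i^\top X|>\tau\}.
$$

Given $c$ and $x=B^\top z$ as in the statement, rescale $x$ so that $\sum_ir_i=\lambda$. Then $r_i\le2$ by (4). For $s\ge1/4$, let $Q_s=\mathcal N(\tau sz,\mathrm{Id})$.

*Step 1: relative entropy.* Take $j=\lceil s\rceil\le4s$. Consider $j$ independent vectors, each equal to $\operatorname{sign}(v_i^\top z)G^{-1}v_i$ with probability $sr_i/(j\lambda)$, and to zero with the remaining probability. By (4), their sum has mean $sz$, and its expected squared distance from $sz$ is at most $4s$.

Some $j$-tuple from the list therefore has a sum $\bar a$ with $\|\bar a-sz\|^2\le4s$. Since $Q\ge(4M+2)^{-j}\mathcal N(\tau\bar a,\mathrm{Id})$ as measures,

$$
\mathrm{KL}(Q_s\|Q)\le j\ln(4M+2)+2\tau^2s\le20s\ln(16M). \tag{6}
$$

*Step 2: averaging over scales.* Let $\phi(t)=\Pr\{|\tau t+g_0|>\tau\}$ for a standard normal $g_0$. Then $Q_s\{i\in F(X)\}=\phi(sr_i)$. The function $\phi$ is nondecreasing on $[0,\infty)$, with

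$$
\phi(1/2)\le e^{-\tau^2/8}=\frac1{4M},\qquad \phi(1)\ge\frac12.
$$

Define

$$
\kappa=\int_{1/2}^\infty\frac{\phi(t)}{t^2}\,dt\ge\frac12,
\qquad
\alpha_i=\int_{1/4}^{4M}\frac{\phi(sr_i)}{s^2}\,ds.
$$

For $0<r_i\le2$, the integral of $\phi(sr_i)/s^2$ over $[1/(2r_i),\infty)$ equals $\kappa r_i$. Its integral over $[1/4,1/(2r_i)]$ is at most $1/M$, and its integral over $[4M,\infty)$ is at most $1/(4M)$. Hence

$$
\kappa r_i-\frac1{4M}\le\alpha_i\le\kappa r_i+\frac1M.
$$

The same bounds hold for $r_i=0$. Using $|c_i|\le1$ and $\sum_ic_ir_i\le0$, we obtain

$$
\sum_i\alpha_i\ge\frac\lambda2-\frac14\ge\frac\lambda4,\qquad\sum_ic_i\alpha_i\le1. \tag{7}
$$

*Step 3: change of measure.* Let $\Gamma$ be the logarithm of the left side of (5). For bounded $f$, Jensen's inequality gives the variational bound $\ln\mathbb E_Qe^f\ge\mathbb E_{Q_s}f-\mathrm{KL}(Q_s\|Q)$. With (6), this shows that

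$$
\Gamma\ge\sum_i(L/\lambda-c_i)\phi(sr_i)-20s\ln(16M).
$$

Integrate against $ds/s^2$ over $[1/4,4M]$ and apply (7):

$$
\Big(4-\frac1{4M}\Big)\Gamma\ge\frac L4-1-20\ln^2(16M)\ge4\ln K.
$$

Thus $\Gamma\ge\ln K$. ∎

We now define the rule. Its parameters are

$$
\delta=1-\eta,\quad\Lambda=\ln\frac{32D}\delta,\quad L=86\Lambda^2,\quad
\varepsilon=7\sqrt{\frac{n\Lambda^3}D},\quad\theta=\gamma\varepsilon.
$$

**Working sets.** If $p(R)<D$, the rows outside $R$ have rank $n$, since otherwise $R$ would contain the support of a nonzero $Hx$. Removing one basis removes $p$-mass at most $n$. We can therefore greedily select

$$
\lambda(R)=\left\lceil\frac{D-p(R)}n\right\rceil
$$

disjoint bases outside $R$. Call their union $\mathcal J(R)$. For each such $R$, fix this set, the scaling $u^R$ of Lemma III.1, and the measure $\mu_R$ of Lemma III.2. None of these choices uses the labels.

**Histories.** A *history* is a sequence $\nu=(F_1,\dots,F_t)$, with $t\ge0$ and pruned sets $R_j=F_1\cup\dots\cup F_j$, such that

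$$
p(R_{j-1})<D,\qquad\emptyset\ne F_j\subseteq\mathcal J(R_{j-1})\qquad(1\le j\le t).
$$

It is *open* if $p(R_t)<D$, and *terminal* otherwise. The $F_j$ are disjoint, so there are finitely many histories. Put

$$
\pi(\nu)=\prod_{j=1}^t\mu_{R_{j-1}}(F_j),\qquad
\beta(\nu)=L\sum_{j=1}^t\frac{|F_j|}{\lambda(R_{j-1})}.
$$

**Pruning rule.** Given the labels $\hat q$:

1. For each measurement, compute
$$
\hat b_i=p_i-\frac{p_i-\hat q_i}{2p_i-1},\qquad\ell_i=\exp(\varepsilon^2-\theta\hat b_i).
$$
2. Draw a history $\nu$ with probability $W(\nu)/Z$, where
$$
W(\nu)=\pi(\nu)e^{\beta(\nu)}\prod_{i\in R_t}\ell_i,\qquad Z=\sum_\nu W(\nu).
$$
3. If $\nu$ is open, output $w_i=\hat q_iu_i^{R_t}$ on $\mathcal J(R_t)$ and zero elsewhere. If $\nu$ is terminal, output $w=0$.

### B. Weighted ℓ₁ Observer

**Theorem III.3.** *Under Assumptions 1 and 2, let $\eta\in(0,1)$. The pruning rule defends, with probability at least $\eta$, each set $S$ satisfying*

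$$
|S|\le D-\frac{53}\gamma\sqrt{nD\Lambda^3}. \tag{8}
$$

*Proof.* Fix such an $S$. Since $D>1/2$, we have $\Lambda>1$. The right side of (8) is nonnegative, so $D\ge53^2n\Lambda^3$. In particular, $n\le D$, $\Lambda\ge4$, and $\theta\le\varepsilon<1$.

Put $b_i=p_i-\mathbf 1\{i\in S\}$. Checking the cases $i\in S$ and $i\notin S$ gives

$$
\mathbb E[\sigma_i\hat q_i]=\mathbb E\hat b_i=b_i. \tag{9}
$$

Flipping $\hat q_i$ changes $\theta\hat b_i$ by at most $\varepsilon$. We will use Hoeffding's lemma: if $Y$ lies in an interval of length $a$, then $\ln\mathbb Ee^Y\le\mathbb EY+a^2/8$.

*Step 1: terminal histories are unlikely.* Let $\nu=(F_1,\dots,F_t)$ be terminal, and write $D_j=D-p(R_j)$. Since $p_i>1/2$ and $|F_t|\le n\lambda(R_{t-1})<D_{t-1}+n$,

$$
|R_t|\le2p(R_{t-1})+D_{t-1}+n\le3D.
$$

For $j<t$, we have $D_j>0$ and $|F_j|\le2(D_{j-1}-D_j)$. Also $1/\lambda(R_{j-1})\le\min(1,n/D_{j-1})$. The last step contributes at most $Ln$ to $\beta(\nu)$. Therefore

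$$
\beta(\nu)\le L\Big(n+2\int_0^D\min(1,n/s)\,ds\Big)
=Ln\Big(3+2\ln\frac Dn\Big)\le172n\Lambda^3.
$$

Hoeffding's lemma gives $\mathbb E\ell_i\le\exp(9\varepsilon^2/8-\theta b_i)$. Since $\nu$ is terminal, $\sum_{i\in R_t}b_i\ge D-|S|$. Independence and (8) imply

$$
\begin{aligned}
\mathbb EW(\nu)&\le\pi(\nu)\exp\big(172n\Lambda^3+4\varepsilon^2D-\theta(D-|S|)\big)\\
&\le\pi(\nu)\exp\big((172+196-371)n\Lambda^3\big)\le\pi(\nu)\,\delta/2.
\end{aligned}
$$

No terminal history extends another, so their $\pi$-values sum to at most one. The empty history has weight one, so $Z\ge1$. Consequently,

$$
\Pr\{\nu\text{ is terminal}\}\le\sum_{\nu\text{ terminal}}\mathbb EW(\nu)\le\delta/2. \tag{10}
$$

*Step 2: the observed factors dominate the unobserved ones.* Define $\psi_i=\exp(-\theta\sigma_i\hat q_i)$. We claim that, for every fixed open history $\nu$ with pruned set $R$ and every $F\subseteq\mathcal J(R)$,

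$$
\mathbb E\Big[\frac{W(\nu)}Z\prod_{i\in F}\psi_i\Big]
\le\mathbb E\Big[\frac{W(\nu)}Z\prod_{i\in F}\ell_i\Big]. \tag{11}
$$

Fix $i\in F$, and condition on all labels except $\hat q_i$. Each term of $Z$ contains $\ell_i$ at most once. Flipping $\hat q_i$ thus changes $Z$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$.

Let $\mathbb E'$ denote expectation under the law of $\hat q_i$ reweighted in proportion to $1/Z$. This reweighting changes the log-odds by at most $\varepsilon$, so it changes $\Pr\{\hat q_i=1\}$ by at most $\varepsilon/4$. If $p_i=1$, it changes nothing. By (9), Hoeffding's lemma and Jensen's inequality,

$$
\ln\mathbb E'\psi_i\le-\theta b_i+\frac{\theta\varepsilon}4+\frac{\theta^2}8
\le-\theta b_i+\frac38\varepsilon^2,
$$

$$
\ln\mathbb E'\ell_i\ge\varepsilon^2-\theta\,\mathbb E'\hat b_i
\ge-\theta b_i+\frac34\varepsilon^2.
$$

Hence the conditional expectation of $\psi_i/Z$ is at most that of $\ell_i/Z$. Since $i\notin R$, the weight $W(\nu)$ does not depend on $\hat q_i$. Neither does any $\psi_j$ or $\ell_j$ with $j\ne i$. Replacing the factors one at a time proves (11).

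*Step 3: open histories rarely fail.* Suppose the weights of an open history $\nu$, with pruned set $R$, do not defend $S$. By Lemma II.1, the vector $c_i=\theta\sigma_i\hat q_i$ satisfies the hypothesis of Lemma III.2 on $\mathcal J(R)$.

We may take $K=1+2/\delta$ in that lemma. Indeed, $|\mathcal J(R)|\le2D$, $\ln K\le\Lambda$, and $81\Lambda^2+16\Lambda\le L$. The empty set contributes at most one to (5). Thus, for every realization of the labels,

$$
\mathbf 1\{\nu\text{ fails}\}\le\frac\delta2\sum_{F\ne\emptyset}\mu_R(F)\,e^{L|F|/\lambda(R)}\prod_{i\in F}\psi_i.
$$

Multiply by $W(\nu)/Z$, sum over open histories, take expectations, and apply (11). Each resulting term contains the weight of the extended history $(\nu,F)$, so

$$
\Pr\{\nu\text{ is open and fails}\}
\le\frac\delta2\,\mathbb E\Big[\frac1Z\sum_{\nu\text{ open}}\ \sum_{F\ne\emptyset}W((\nu,F))\Big].
$$

Every nonempty history has exactly one parent, so the double sum equals $Z-1$. This probability is therefore at most $\delta/2$. Adding (10) completes the proof. ∎

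**Remark 1.** The surviving measurements need not all be safe. When the attack is spread uniformly at a rate close to $p$, almost half of those labeled safe are attacked. The rule only secures a weighted majority of safe measurements in every state direction.

## IV. EXAMPLES AND COMPARISON

### A. Generic Systems

Call a system *generic* if every $n$ rows of $H$ are independent. For $Tm\ge n$, almost every pair $(A,C)$ is generic, including the Gaussian pairs simulated in [1].

To see this, take $A=\operatorname{diag}(1,\dots,n)$, and give $C$ the rows $(1^{jT},\dots,n^{jT})$ for $0\le j<m$. Every maximal minor of $H$ is then a nonzero generalized Vandermonde determinant. Each such minor is thus a nonzero polynomial in $(A,C)$.

**Corollary IV.1.** *Fix $p\in(1/2,1)$ and $\eta\in[3/4,1)$, and let $p_i=p$ for all $i$. For generic systems, $k^\star/N\to p$ as $N\to\infty$ with $n\ln^3N=o(N)$. Moreover, for a constant $c_{p,\eta}$ and all $N\ge n\ge n_0(p)$,*

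$$
\frac{1-p}{400}\sqrt{nN}<pN-k^\star\le c_{p,\eta}\sqrt{nN\ln^3N}.
$$

*Proof.* A nonzero output has at most $n-1$ zero entries, and this number is attained. Thus $D=p(N-n+1)$. Apply (1) and Theorem II.4, using $n\le\sqrt{nN}$. ∎

### B. Simpler Weighting Rules

The rule of [1] selects offline a set $\mathcal I$ with $\prod_{i\in\mathcal I}p_i\ge\eta$. Members of $\mathcal I$ labeled safe receive weight one, and all other measurements receive a common weight $\omega\in[0,1]$.

**Proposition IV.2.** *Let $k_1$ be the resilience of unit weights, let $\eta>1/2$, and suppose $p_{\max}=\max_ip_i<1$. For every $H$ and $\omega$, the rule of [1] has resilience at most*

$$
k_1+\frac{\ln\eta}{\ln p_{\max}}.
$$

*Proof.* Choose a set $S_0$ of size $k_1+1$ that unit weights do not defend, and attack $S=S_0\cup\mathcal I$. With probability at least $\eta$, all of $\mathcal I$ is labeled attacked. The weights are then constant and do not defend $S$. The success probability is at most $1-\eta<\eta$, so the resilience is at most $k_1+|\mathcal I|$. Finally, $p_{\max}^{|\mathcal I|}\ge\eta$. ∎

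This worst-case bound is compatible with the gains in the simulations of [1], where the supports are random.

More generally, call a rule *local* if $w_i=f_i(\hat q_i)$ for deterministic functions $f_i$. These functions may depend arbitrarily on $H$ and the accuracies.

**Proposition IV.3.** *(a) For every $H$ of rank $n$, some weights independent of the labels defend all sets with $|S|<D/(4n)$.*

*(b) Let $p_i=p<1$, and let $J$ be the least positive integer with $p^J<\eta$. For all $n$ and $T$, and every multiple $m$ of $n$, there is a generic system on which every local rule has resilience less than $JN/n$.*

*Proof.* For (a), use the weights $u^\emptyset$ on $\mathcal J(\emptyset)$. By (4), a set $S$ carries at most a fraction $2|S|/\lambda(\emptyset)<1/2$ of the weighted ℓ₁ norm of any output. Hence (3) holds.

For (b), start with $A=\mathrm{Id}$ and $C$ a stack of identity matrices. Perturb this pair to a generic one so that each entry of $H$ moves by at most $1/(2N)$. The rows form $n$ groups of size $N/n$, with group $j$ close to the $j$th coordinate vector. We may assume $J<n$, since resilience is always less than $N$.

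Given a local rule, let $\bar w_j$ be the largest weight it can assign in group $j$. Attack the $J$ groups with the largest $\bar w_j$. In each of them, the value $\bar w_j$ is attained with probability at least $1-p$, independently across groups.

Suppose it is attained in an attacked group $j$, and take $x$ to be the $j$th coordinate vector. The attacked rows contribute at least $\bar w_j/2$ to $\sum_iw_i|h_i^\top x|$. The safe rows contribute at most $N\bar w_j/(2N)$. Thus (3) fails, and the success probability is at most $p^J<\eta$. ∎

For $p=0.6$ and $\eta=3/4$, every local rule on this system has resilience below $N/n$. As $T$ grows, the rule of Section III reaches $(0.6-o(1))N$. By part (a) and Theorem II.2, this factor of order $n$ is the largest possible when $D/n$ is large.

## V. CONCLUSION

With independent label errors of known rates, the resilience of the best prior-weighted ℓ₁ observer is governed by the single quantity $D$. For fixed $\gamma$ and $\eta\in[3/4,1)$, it is asymptotic to $D$ when $D\to\infty$ and $n\ln^3D=o(D)$. For generic systems of large dimension with a common accuracy below one, the second-order term is determined within a factor of order $\ln^{3/2}N$.

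The upper bounds concern weights computed from the prior, and they do not cover estimators that also use residuals to choose their weights. The construction has large constants and may involve exponentially many histories. Whether a polynomial-time weighting rule attains the same limit is not settled here.
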